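\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\ind}{\mathds{1}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
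\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\zs}[1]{z^{\star}_{#1}}
\newcommand{\zsN}{\zs{\bN}}
\newcommand{\ssN}{\bs^{\star}_{\bN}}
\newcommand{\Nlb}{\underline{N}}
\newcommand{\ktot}{k_{\mathrm{tot}}}
\newcommand{\sqed}{\hfill~$\star$}

\begin{document}

\title{Multi-criteria scenario theory via overlapping datasets:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The scenario approach certifies a data-driven decision by means of the data from which it was computed. For problems with several appropriateness criteria, each with a dataset of its own, Garatti, Falsone, Manieri, Car\`e, Campi and Prandini proved that the vector of individual risks lies, with a guaranteed probability, in a region determined by the observed complexity. Their proof goes through an integral representation of this probability, an infinite-dimensional moment problem, and its Lagrangian dual. This paper gives a self-contained proof of the full theorem, about one page long, that needs none of these constructions. Two overlapping collections of data are drawn, and the probability that all the support scenarios of their union fall in the overlap is computed from each of the two sides. A variant of the argument removes the non-degeneracy assumption from the one-sided certificates, including those for the joint risk, an extension that had been left open.

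\medskip
\noindent\textbf{Keywords} data-driven decision-making $\cdot$ scenario approach $\cdot$ multi-agent systems $\cdot$ exchangeability
\end{abstract}

\section{Introduction} \label{sec:introduction}

When no reliable model of uncertainty is available, decisions have to be based on past observations. A decision that works for all the observed cases may still fail on the next one, so it should come with a bound on its probability of failure, or \emph{risk}. Since observations are often expensive, one would like to obtain this bound without setting any of them aside for validation.

The scenario approach delivers bounds of this kind. It was first developed for convex optimization \cite{CC05,CG08}, where the guarantees depend on the number of decision variables. In \cite{CG18,GC22} this number was replaced by the \emph{complexity}, which counts the observations that actually determine the decision. Those results rest on a non-degeneracy assumption, which was later removed, for upper bounds on the risk, in \cite{CG23,GC25}. Exact laws and sharp bounds for related classes of decision rules have recently appeared in \cite{Cal26a,Cal26b}.

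In multi-agent problems, among others, the decision is judged by several criteria and has one risk for each of them. Convex problems of this type were studied in \cite{SFM13,FMPG20}. A general theory is due to Garatti et al.\ \cite{source}, whose main result \cite[Theorem~2]{source} certifies all the risks collectively and leads to guarantees that stay informative as the number of criteria grows. Its proof, the only one we know of, extends the method of \cite{CG18,GC22}. The probability of interest is written as an integral against a family of unknown measures, it is minimized over all the families that satisfy certain moment conditions, and the minimization problem is truncated and dualized.

The contribution of this article is a direct proof of that theorem, with the same hypotheses and the same conclusion. The theorem involves a linear combination of explicit functions of complexity and risks. We show that each function is the \emph{ratio of two conditional probabilities of one event}, and has mean at most one for this reason. The theorem then follows by taking an expectation. We also show that its one-sided case holds without non-degeneracy, as anticipated, but not proved, in \cite[Section~5]{source}.

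Several ideas used here are known. Counting in two ways the event that a subsample reproduces a solution underlies Efron's identity \cite{Efron65} and the sampling lemma of G\"artner and Welzl \cite{GW01}, and comparing a sample with a random subsample is the technique of Clarkson and Shor \cite{CS89}. The closest argument is that of Calafiore \cite[Theorem~4.1]{Cal26a}, who computes the non-negative integer moments of one minus the risk, given the complexity, by enlarging the sample; a one-step identity with a test function is in \cite[equation~(8)]{Cal26b}. The elementary property of support scenarios that we need, and prove, also appears in \cite[Proposition~5.2]{Cal26a}. The theorem of \cite{source}, however, involves negative powers, which produce the upper bounds on the risks, as well as products of powers with different signs. What distinguishes our argument is the use of two samples \emph{neither of which need contain the other}, so that all these cases are settled at once. Finally, combining non-negative variables of mean at most one is customary in the theory of e-values \cite{VW21}, and our treatment of degeneracy uses subsamples that contain a compression set, an idea from the analysis of stable compression schemes \cite{BHMZ20,HK21}.

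\subsection*{Structure of the paper}
Section~\ref{sec:problem_setting} recalls the framework of \cite{source}. Section~\ref{sec:individual_risk} states the theorem, explains the new route to it, and treats degenerate schemes. Section~\ref{sec:joint_risk} draws the consequences for the joint risk, and Section~\ref{sec:conclusions} concludes. The whole proof of the theorem is in Appendix~\ref{app:main}. Appendices~\ref{app:degenerate} and~\ref{app:joint} concern only the extensions.

\subsection*{Mathematical notation}
We write $\bbN=\{1,2,\dots\}$ and $\bbN_0=\bbN\cup\{0\}$. Bold letters are vectors with $m$ components, $\bzero$ and $\bone$ have all components equal to $0$ and $1$, and $|\bn|=\sum_i |n_i|$. Inequalities between vectors, strict or not, hold in every component, and $\wedge$ and $\vee$ are the component-wise minimum and maximum. As in \cite{source},
\[
	\binom{\bn}{\bk}=\prod_{i=1}^m\binom{n_i}{k_i},\qquad \bv^{\bn}=\prod_{i=1}^m v_i^{n_i},\qquad 0^0=1,
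\]
and $\sum_{\bh=\bk}^{\bH}$ runs over the integer vectors with $\bk\le\bh\le\bH$. Indicator functions are denoted by $\ind$.

An \emph{index set} is a finite subset $I$ of $\{1,\dots,m\}\times\bbN$. Its \emph{size} $\#I\in\bbN_0^m$ is the vector whose $i$-th component is the number of pairs in $I$ with first entry $i$. For $\bn\in\bbN_0^m$ we let $[\bn]=\{(i,j): 1\le i\le m,\ 1\le j\le n_i\}$. This set has $\binom{\bn}{\bk}$ subsets of size $\bk$.

\section{Problem formulation and key definitions} \label{sec:problem_setting}

\subsection{Mathematical setup}
Let $\cZ$ be a set of decisions and let $\delta$ be an uncertain parameter, drawn from an unknown probability space $(\Delta,\mathfrak{D},\bbP)$. There are $m$ criteria, and a decision $z$ is \emph{appropriate} for $\delta$ according to criterion $i$ if it belongs to a given set $\cZ_i(\delta)\subseteq\cZ$. A \emph{decision scheme} $\cM$ maps $m$ finite lists $\cD_1,\dots,\cD_m$ of values of $\delta$, called scenarios, to a decision. List $\cD_i$ is the dataset for criterion $i$.\footnote{Lists may be empty. This is implicit in \cite{source}, where $\cM$ and Assumption~\ref{ass:property} are applied to lists of support scenarios. As is also done there, we take for granted the measurability of the sets and functions involved.}

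\begin{assum} \label{ass:property}
For all datasets $\cD_1,\dots,\cD_m$, the decision $z=\cM(\cD_1,\dots,\cD_m)$ has the following properties.
\begin{enumerate}[label=\roman*.]
	\item \emph{Permutation invariance}: reordering the scenarios within the datasets leaves the decision unchanged.
	\item \emph{Stability in case of confirmation}: if finitely many scenarios are appended to the datasets, and $z\in\cZ_i(\delta)$ for every $i$ and every $\delta$ appended to $\cD_i$, then the decision is unchanged.
	\item \emph{Responsiveness to contradiction}: if instead $z\notin\cZ_i(\delta)$ for some $i$ and some $\delta$ appended to $\cD_i$, then the decision changes. \sqed
\end{enumerate}
\end{assum}

The standard example is the minimization of a cost subject to $z\in\cZ_i(\delta)$ for all $i$ and all $\delta$ in $\cD_i$, when the minimizer exists and is unique.

To compare datasets of different sizes, we take them all from one array $\delta_i^{(j)}$, $i=1,\dots,m$, $j\in\bbN$, of independent draws from $\bbP$. The symbols $\Pr$ and $\bbE$ refer to this array. For an index set $I$, let $z(I)$ be the decision returned by $\cM$ when each $\cD_i$ consists of the $\delta_i^{(j)}$ with $(i,j)\in I$, and let $\zs{\bn}=z([\bn])$. The user observes only the scenarios indexed by $[\bN]$, for a fixed $\bN\in\bbN^m$, and makes the decision $\zsN$. For events that depend only on these scenarios, $\Pr$ is the product probability $\bbP^{|\bN|}$ of \cite{source}.

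\subsection{The risk certification problem}
The quantities to be certified are the following.

\begin{defn}[Individual and joint risks]
The individual risks of $z\in\cZ$ are $V_i(z)=\bbP\{\delta: z\notin\cZ_i(\delta)\}$, $i=1,\dots,m$, and they form the vector $\bV(z)$. The joint risk is $V(z)=\bbP\{\delta: z\notin\cZ_i(\delta)\text{ for some }i\}$. \sqed
\end{defn}

Risks depend on the unknown $\bbP$. They are assessed through a statistic that can be computed from the data.

\begin{defn}[Support scenarios and complexity]
The support scenarios of an index set $I$ are those indexed by
\[
	S(I)=\{e\in I:\ z(I\setminus\{e\})\ne z(I)\}.
\]
We write $S_{\bn}=S([\bn])$. The complexity of $\zs{\bn}$ is the vector $\bs^\star_{\bn}=\#S_{\bn}$. \sqed
\end{defn}

\begin{assum}[Non-degeneracy] \label{ass:non-degeneracy}
For every $\bn\in\bbN^m$, $z(S_{\bn})=\zs{\bn}$ with probability one. \sqed
\end{assum}

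Given regions $\cR(\bk)\subseteq[0,1]^m$, fixed before the data are drawn, the problem is to bound from below the probability that $\bV(\zsN)\in\cR(\ssN)$, whatever $\bbP$ and $\cM$ are.

\section{Individual risks assessment} \label{sec:individual_risk}
Section~\ref{sec:known} recalls the theorem of \cite{source} and, for comparison, the steps of its original proof. Section~\ref{sec:overlap} presents the new argument, and Section~\ref{sec:degenerate} dispenses with Assumption~\ref{ass:non-degeneracy}.

\subsection{Collective assessment via a moment problem} \label{sec:known}

\begin{thm}[{\cite[Theorem~2]{source}}] \label{thm:main}
Let $\bN,\bH\in\bbN^m$ with $\bH\ge\bN$, and let $\cR(\bk)\subseteq[0,1]^m$ for $\bzero\le\bk\le\bN$. Under Assumptions~\ref{ass:property} and~\ref{ass:non-degeneracy},
\[
	\Pr\{\bV(\zsN)\in\cR(\ssN)\}\ge\gamma^\star,
\]
where
\begin{subequations} \label{eq:program}
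\begin{align}
	\gamma^\star=\sup_{\{\lambda_{\bh}\}_{\bh=\bzero}^{\bH}}\quad
	&\sum_{\bh=\bzero}^{\bH}\lambda_{\bh} \label{eq:cost}\\
	\text{s.t.}\quad
	&\sum_{\bh=\bk}^{\bH}\lambda_{\bh}\frac{\binom{\bh}{\bk}}{\binom{\bN}{\bk}}(\bone-\bv)^{\bh-\bN}\le\ind_{\cR(\bk)}(\bv)
	\quad\text{for all }(\bk,\bv)\in\cW, \label{eq:constraint}\\
	&\lambda_{\bN}\le1,\qquad \lambda_{\bh}\le0\quad\text{for }\bh\ne\bN, \label{eq:signs}
\end{align}
\end{subequations}
and $\cW=\{(\bk,\bv)\in\bbN_0^m\times[0,1]^m:\ \bk\le\bN,\ (\bone-\bv)^{\bN-\bk}>0\}$. \sqed
\end{thm}

The proof in \cite[Appendix~A]{source} splits the event $\{\bV(\zsN)\in\cR(\ssN)\}$ according to the positions of the support scenarios, and identifies each piece, up to a null set, with an event described in terms of those scenarios. This gives an integral representation of the probability through generalized distribution functions $F_{\bk}$. The representation is minimized over the $F_{\bk}$ subject to infinitely many moment constraints, the problem is truncated, its Lagrangian dual is computed, and \eqref{eq:program} is shown to be a restriction of that dual.

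\subsection{Collective assessment via overlapping datasets} \label{sec:overlap}
We work instead with the terms of \eqref{eq:constraint} themselves. Let
\[
	W_{\bn}=\big(\bs^\star_{\bn},\bV(\zs{\bn})\big)
\]
be the complexity--risk pair at size $\bn$. For $\bh\in\bbN_0^m$, let $\cW_{\bh}=\{(\bk,\bv)\in\cW:\bk\le\bh\}$ and
\begin{equation} \label{eq:L}
	L_{\bh}(\bk,\bv)=\frac{\binom{\bh}{\bk}}{\binom{\bN}{\bk}}(\bone-\bv)^{\bh-\bN}\quad\text{on }\cW_{\bh},
	\qquad L_{\bh}(\bk,\bv)=0\quad\text{elsewhere}.
\end{equation}
No division by zero occurs, because on $\cW_{\bh}$ the equality $v_i=1$ forces $N_i=k_i\le h_i$. The left-hand side of \eqref{eq:constraint} is $\sum_{\bh=\bzero}^{\bH}\lambda_{\bh}L_{\bh}(\bk,\bv)$, and Theorem~\ref{thm:main} reduces to the following fact.

\begin{prop} \label{prop:mean}
Under Assumptions~\ref{ass:property} and~\ref{ass:non-degeneracy}, $\bbE[L_{\bh}(W_{\bN})]\le1$ for every $\bh\in\bbN_0^m$. \sqed
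\end{prop}

To see the reason, think of two users, one holding the scenarios in $[\bN]$ and the other those in $[\bh]$. Let $A$ be the event that every support scenario of their pooled data is held by both. On $A$ the two users have the same decision and the same complexity. From the side of either user, $A$ says that two things happen. First, the user's own support scenarios are all shared, which by symmetry has a probability given by a ratio of binomial coefficients. Second, the user's decision is appropriate for the scenarios that only the other user holds, which by independence has a probability given by a power of $\bone-\bv$. Thus $A$ has explicit conditional probabilities $p_{\bN}$ given $W_{\bN}$ and $p_{\bh}$ given $W_{\bh}$, and their ratio turns out to be $L_{\bh}$. When $p_{\bh}$ does not vanish,
\[
	\bbE\left[\frac{p_{\bN}(W_{\bN})}{p_{\bh}(W_{\bN})}\right]
	=\bbE\left[\frac{\ind_A}{p_{\bh}(W_{\bN})}\right]
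	=\bbE\left[\frac{\ind_A}{p_{\bh}(W_{\bh})}\right]=1 .
\]
Appendix~\ref{app:main} gives the proof in general, where the last equality becomes an inequality. Proposition~\ref{prop:mean} plays the part of the moment constraints of \cite{source}, from which it could also be deduced. The gain is that it is obtained without first representing the distribution of $W_{\bN}$.

\begin{rem}[The bound is attained]
Let $\delta$ be uniform on $[0,1]$, let $\cZ_i(\delta)=[\delta,1]$ for all $i$, and let $\cM$ return the largest of all the scenarios, or $0$ if there are none. Then $\zsN$ has density $|\bN|z^{|\bN|-1}$ and, independently of its value, the only support scenario is in $\cD_i$ with probability $N_i/|\bN|$. In that case $L_{\bh}(W_{\bN})=(h_i/N_i)(\zsN)^{|\bh|-|\bN|}$. Hence $\bbE[L_{\bh}(W_{\bN})]=\sum_i h_i/|\bh|=1$ for every $\bh\ne\bzero$. \sqed
\end{rem}

\subsection{Degenerate decision schemes} \label{sec:degenerate}
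The choice $\bH=\bN$ is the one used in \cite{source} when only upper bounds on the risks are wanted. The data of the second user are then a part of those of the first, and averaging over all the ways of choosing this part makes non-degeneracy unnecessary. Call $K\subseteq[\bN]$ a \emph{reconstructing set} if $z(K)=\zsN$. The set $[\bN]$ is always one, and no minimality is required.

\begin{thm} \label{thm:degenerate}
Let $\bN$, $\cR(\bk)$ and $\gamma^\star$ be as in Theorem~\ref{thm:main}, with $\bH=\bN$. Under Assumption~\ref{ass:property} alone,
\[
	\Pr\{\bV(\zsN)\in\cR(\#K)\text{ for every reconstructing set }K\}\ge\gamma^\star .
\]
\sqed
\end{thm}

Since the statement covers all reconstructing sets at once, the user may search for one in any way and keep the most favorable found. Under Assumption~\ref{ass:non-degeneracy}, taking $K=S_{\bN}$ gives back the case $\bH=\bN$ of Theorem~\ref{thm:main}. For $m=1$, $\lambda_N=1$ and $\lambda_h=-\beta/N$ for $h<N$, one recovers the upper bound with confidence $1-\beta$ of \cite{GC25}.

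\begin{rem}[The condition $\bH=\bN$ cannot be dropped]
Let $m=1$, $\cZ=\{0,1\}$ and $\cZ_1(\delta)=\{1\}$ for all $\delta$, and let $\cM$ return $0$ on the empty list and $1$ otherwise. Assumption~\ref{ass:property} holds. Take $N=1$, $H=2$, $\cR(0)=[0,1]$, $\cR(1)=(0,1]$ and $(\lambda_0,\lambda_1,\lambda_2)=(0,1,-\frac12)$. The left-hand side of \eqref{eq:constraint} is $(1+v)/2$ for $k=0$ and $v$ for $k=1$, so that $\gamma^\star\ge\frac12$. Yet the only reconstructing set has size $1$, and the risk is always $0\notin\cR(1)$. \sqed
\end{rem}

\section{Joint risk assessment} \label{sec:joint_risk}
The joint risk certificates of \cite[Propositions~2--4]{source} all use $\bH=\bN$, so Theorem~\ref{thm:degenerate} extends them to degenerate schemes. Fix $\beta\in(0,1)$ and let $\Nlb=\min_iN_i$. For $\bzero\le\bk<\bN$, the continuous function
\begin{equation} \label{eq:psi}
	\psi_{\bk,\bN}(t)=1-\frac{\beta}{\Nlb}\sum_{j=1}^{\min_i(N_i-k_i)}\frac{\binom{\bN-j\bone}{\bk}}{\binom{\bN}{\bk}}\,t^{-j},\qquad t\in(0,1],
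\end{equation}
increases strictly from $-\infty$ to $\psi_{\bk,\bN}(1)\ge1-\beta$. Let $t_{\bk}$ be its unique zero, and set $t_{\bk}=0$ for the remaining $\bk\le\bN$.

\begin{prop} \label{prop:joint}
Under Assumption~\ref{ass:property},
\begin{equation} \label{eq:joint}
	\Pr\big\{V(\zsN)\le m\big(1-t_{\#K}^{1/m}\big)\text{ for every reconstructing set }K\big\}\ge1-\beta .
\end{equation}
Suppose also that, for a fixed integer $\ktot<\Nlb$, a reconstructing set with at most $\ktot$ elements exists with probability one. Let $\tau$ be the zero of the single-criterion function $\psi_{\ktot,\Nlb}$. Then, with probability at least $1-\beta$,
\begin{equation} \label{eq:apriori}
	V(\zsN)\le m\big(1-\tau^{1/m}\big)\le\log(1/\tau).
\end{equation}
\sqed
\end{prop}

The bound \eqref{eq:joint} is evaluated after seeing the data. The bounds in \eqref{eq:apriori} are available beforehand, and the last one does not depend on the number of criteria.

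\section{Conclusions} \label{sec:conclusions}
The collective risk certificates of \cite{source} follow from conditioning one event on each of two overlapping collections of data. Besides the assumptions on the decision scheme, the argument uses only independence, symmetry and linearity of expectation. For one-sided certificates, a variant of it removes non-degeneracy with no loss of confidence. For two-sided certificates that assumption cannot simply be deleted, and we have not investigated how far it can be weakened.

\appendix

\section{Proof of Theorem~\ref{thm:main}} \label{app:main}
For index sets $I\subseteq J$, Assumption~\ref{ass:property} says that $z(I)=z(J)$ if and only if $z(I)\in\cZ_i(\delta_i^{(j)})$ for all $(i,j)\in J\setminus I$. The latter condition persists when $J$ shrinks, and it tests $z(I)$ on scenarios that are independent of one another and of those in $I$. Therefore,
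\begin{gather}
	I\subseteq I'\subseteq J\ \text{ and }\ z(I)=z(J)\quad\Longrightarrow\quad z(I')=z(J), \label{eq:sandwich}\\
	\Pr\{z(I)=z(J)\mid\text{scenarios in }I\}=\big(\bone-\bV(z(I))\big)^{\#J-\#I}. \label{eq:fresh}
\end{gather}

\subsection{Proof of Proposition~\ref{prop:mean}}
Let $\ba=\bN\wedge\bh$ and $\bb=\bN\vee\bh$, so that $[\ba]$ indexes the shared scenarios and $[\bb]$ the pooled ones. Since $\bb\in\bbN^m$, Assumption~\ref{ass:non-degeneracy} gives $z(S_{\bb})=\zs{\bb}$ outside a null set, which we discard. For every $I\subseteq[\bb]$,
\begin{equation} \label{eq:least}
	z(I)=\zs{\bb}\iff S_{\bb}\subseteq I,\qquad\text{and in this case}\quad S(I)=S_{\bb}.
\end{equation}
Indeed, ``$\Leftarrow$'' is \eqref{eq:sandwich} applied to $S_{\bb}\subseteq I\subseteq[\bb]$. For ``$\Rightarrow$'', if $e\in[\bb]\setminus I$, then \eqref{eq:sandwich} applied to $I\subseteq[\bb]\setminus\{e\}\subseteq[\bb]$ gives $e\notin S_{\bb}$. The last claim follows by applying the equivalence to $I\setminus\{e\}$ for each $e\in I$.

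Consider the event $A=\{S_{\bb}\subseteq[\ba]\}$, and let $\bn$ be either $\bN$ or $\bh$. Since $[\ba]\subseteq[\bn]\subseteq[\bb]$, \eqref{eq:least} with $I=[\bn]$ gives
\begin{equation} \label{eq:event}
	A=\{S_{\bn}\subseteq[\ba]\}\cap\{\zs{\bn}=\zs{\bb}\},\qquad\text{and}\quad W_{\bn}=W_{\bb}\ \text{ on }A.
\end{equation}
By \eqref{eq:fresh}, the probability of $A$ given the scenarios in $[\bn]$ is $\ind_{\{S_{\bn}\subseteq[\ba]\}}(\bone-\bV(\zs{\bn}))^{\bb-\bn}$. Permuting these scenarios within each dataset preserves their distribution, leaves $W_{\bn}$ unchanged, and permutes $S_{\bn}$ accordingly. Hence, given $W_{\bn}=(\bk,\bv)$, the set $S_{\bn}$ is uniformly distributed over the $\binom{\bn}{\bk}$ subsets of $[\bn]$ of size $\bk$, of which $\binom{\ba}{\bk}$ lie in $[\ba]$. Thus
\begin{equation} \label{eq:p}
	\Pr\{A\mid W_{\bn}\}=p_{\bn}(W_{\bn}),\qquad\text{where}\quad
	p_{\bn}(\bk,\bv)=\frac{\binom{\ba}{\bk}}{\binom{\bn}{\bk}}(\bone-\bv)^{\bb-\bn}.
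\end{equation}

On $\cW_{\bh}$ we have $\bk\le\ba$, and $v_i=1$ forces $N_i=k_i\le h_i$, that is, $b_i=h_i$. So $p_{\bh}>0$ and $L_{\bh}=p_{\bN}/p_{\bh}$ there. Let $g=1/p_{\bh}$ on $\cW_{\bh}$ and $g=0$ elsewhere. Using \eqref{eq:p} for $\bN$, then the equality $W_{\bN}=W_{\bh}$ on $A$ given by \eqref{eq:event}, and then \eqref{eq:p} for $\bh$, we obtain
\[
	\bbE[L_{\bh}(W_{\bN})]
	=\bbE[g(W_{\bN})\ind_A]
	=\bbE[g(W_{\bh})\ind_A]
	=\bbE[g(W_{\bh})\,p_{\bh}(W_{\bh})]\le1 ,
\]
as claimed. \qed

\subsection{Conclusion of the proof}
For each of the finitely many $I\subseteq[\bN]$, \eqref{eq:fresh} shows that $z(I)=\zsN$ and $(\bone-\bV(z(I)))^{\bN-\#I}=0$ occur together with probability zero. So, with probability one,
\begin{equation} \label{eq:domain}
	\big(\#I,\bV(\zsN)\big)\in\cW\quad\text{for every }I\subseteq[\bN]\text{ such that }z(I)=\zsN .
\end{equation}
By Assumption~\ref{ass:non-degeneracy} this applies to $I=S_{\bN}$. Hence $W_{\bN}\in\cW$ and $L_{\bN}(W_{\bN})=1$ with probability one.

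Let $\{\lambda_{\bh}\}$ be feasible for \eqref{eq:program}. Evaluating \eqref{eq:constraint} at $W_{\bN}$ and taking expectations gives
\[
	\Pr\{\bV(\zsN)\in\cR(\ssN)\}\ \ge\ \sum_{\bh=\bzero}^{\bH}\lambda_{\bh}\,\bbE[L_{\bh}(W_{\bN})]\ \ge\ \sum_{\bh=\bzero}^{\bH}\lambda_{\bh},
\]
where the second inequality uses Proposition~\ref{prop:mean} and $\lambda_{\bh}\le0$ for $\bh\ne\bN$. Taking the supremum over $\{\lambda_{\bh}\}$ proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:degenerate}} \label{app:degenerate}
Relations \eqref{eq:sandwich}, \eqref{eq:fresh} and \eqref{eq:domain} were derived from Assumption~\ref{ass:property} alone. For $\bzero\le\bh\le\bN$, let
\[
	U_{\bh}=\binom{\bN}{\bh}^{-1}\sum_{I\subseteq[\bN]:\ \#I=\bh}\ \frac{\ind_{\{z(I)=\zsN\}}}{\big(\bone-\bV(z(I))\big)^{\bN-\bh}},
\]
where terms with a zero denominator are set to zero. Then $U_{\bN}=1$, and $\bbE[U_{\bh}]\le1$ by \eqref{eq:fresh}.

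Suppose that \eqref{eq:domain} holds, and let $K$ be any reconstructing set, of size $\bk$. If $\bk\le\bh$, there are $\binom{\bN-\bk}{\bh-\bk}$ sets $I$ of size $\bh$ with $K\subseteq I\subseteq[\bN]$. Each has $z(I)=\zsN$ by \eqref{eq:sandwich}, and a positive denominator by \eqref{eq:domain}. Since $\binom{\bN}{\bk}\binom{\bN-\bk}{\bh-\bk}=\binom{\bN}{\bh}\binom{\bh}{\bk}$, keeping only these terms gives
\[
	U_{\bh}\ge L_{\bh}\big(\bk,\bV(\zsN)\big).
\]
This also holds if $\bk\not\le\bh$, since the right-hand side is then zero, and it is an equality for $\bh=\bN$. For feasible $\{\lambda_{\bh}\}$, conditions \eqref{eq:signs} and \eqref{eq:constraint} therefore yield
\[
	\sum_{\bh=\bzero}^{\bN}\lambda_{\bh}U_{\bh}\le\sum_{\bh=\bzero}^{\bN}\lambda_{\bh}L_{\bh}\big(\bk,\bV(\zsN)\big)\le\ind_{\cR(\#K)}\big(\bV(\zsN)\big).
\]
The first sum does not depend on $K$ and has mean at least $\sum_{\bh}\lambda_{\bh}$. It remains to take the minimum over $K$, then the expectation, and then the supremum over $\{\lambda_{\bh}\}$. \qed

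\section{Proof of Proposition~\ref{prop:joint}} \label{app:joint}
We follow \cite{source}, with Theorem~\ref{thm:degenerate} in place of Theorem~\ref{thm:main}. Take the diagonal allocation used there: $\lambda_{\bN}=1$, $\lambda_{\bN-j\bone}=-\beta/\Nlb$ for $j=1,\dots,\Nlb$, and $\lambda_{\bh}=0$ otherwise. Let $\cR(\bk)=\{\bv\in[0,1]^m:(\bone-\bv)^{\bone}\ge t_{\bk}\}$. For $\bk<\bN$, the left-hand side of \eqref{eq:constraint} is $\psi_{\bk,\bN}((\bone-\bv)^{\bone})$, which is at most $1$ and is negative outside $\cR(\bk)$. For the other $\bk$ it equals $1$, and $\cR(\bk)=[0,1]^m$. So the allocation is feasible and $\gamma^\star\ge1-\beta$. If $\bV(z)\in\cR(\bk)$, the union bound and the inequality between arithmetic and geometric means give
\[
	V(z)\le m-\sum_{i=1}^m\big(1-V_i(z)\big)\le m\big(1-t_{\bk}^{1/m}\big).
\]
Hence \eqref{eq:joint} follows from Theorem~\ref{thm:degenerate}.

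Now let $|\bk|\le\ktot<\Nlb$, so that $\min_i(N_i-k_i)\ge\Nlb-\ktot\ge1$. For $1\le j\le\Nlb-\ktot$,
\[
	\frac{\binom{\bN-j\bone}{\bk}}{\binom{\bN}{\bk}}
	=\prod_{i=1}^m\prod_{\ell=0}^{k_i-1}\Big(1-\frac{j}{N_i-\ell}\Big)
	\ge\prod_{r=0}^{\ktot-1}\Big(1-\frac{j}{\Nlb-r}\Big)
	=\frac{\binom{\Nlb-j}{\ktot}}{\binom{\Nlb}{\ktot}}.
\]
To check the inequality, compare the factor $(i,\ell)$ with the factor $r=k_1+\dots+k_{i-1}+\ell$, for which $N_i-\ell\ge\Nlb-r$, and note that all the factors on the right lie in $(0,1)$. Thus $\psi_{\bk,\bN}\le\psi_{\ktot,\Nlb}$, so $t_{\bk}\ge\tau$, and \eqref{eq:joint} gives the first inequality in \eqref{eq:apriori}. The second follows from $1-x\le\log(1/x)$ at $x=\tau^{1/m}$. \qed

\end{document}
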